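# A Short Proof of Strong Completeness for a First-Order Logic of Knowledge and Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that every theory consistent in the infinitary system of Tomović, Ognjanović and Doder (arXiv:1901.06886, with one misprinted axiom corrected) has a measurable model. The proof rests on a single extension lemma, and needs no deduction theorem, no strong necessitation and no new constants. We also show that the converse implication stated in that paper fails, because its probabilities are only finitely additive. Our construction yields the equivalence once either the infinitary rules or the class of models is suitably restricted.

## 1. Introduction

Agents who coordinate under uncertainty must reason both about what others know and about what others find likely. Fagin and Halpern [2] introduced a propositional logic for such reasoning. Tomović, Ognjanović and Doder [12] extended it to a first-order logic $PCK^{fo}$, with common knowledge, probabilistic common knowledge and possibly infinite groups of agents. They proposed an infinitary axiomatic system, which we call $Ax$. Their main result [12, Theorem 5.6] states that a theory is consistent in $Ax$ if and only if it is satisfiable in a measurable model.

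We take up this theorem, with a misprint in the axiom P5 corrected (see Section 3), and do two things.

First, we give a simpler proof of *strong completeness*: every consistent theory is satisfiable in a measurable model. We keep the full language and semantics. The proof even works for a subsystem $Ax^K$, whose infinitary rules may be applied under knowledge operators but not under probability operators.

Second, we examine the *converse*. It is false as stated: we exhibit a satisfiable theory that is inconsistent in $Ax$. We prove that the equivalence holds for $Ax^K$ over all measurable models, and for $Ax$ over the measurable models that satisfy a continuity condition.

The completeness proof in [12] begins with a deduction theorem and a strong necessitation theorem, each proved by transfinite induction, and with a formal derivation of a distribution law for probability. It then adds Henkin constants and builds saturated theories by a construction with eight cases. A third transfinite induction shows that these theories are deductively closed.

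We avoid all of these steps. We treat $\forall$ as one more infinite conjunction, and "$\theta\to$" as one more modal operator, whose Barcan formula is an ordinary quantifier axiom. One short recursion then shows that every *closed* set of formulas is an intersection of saturated sets. We apply this to three closed sets:

- the consequences of a theory, to get a state that satisfies it;
- the formulas an agent knows, to get the accessible states;
- the theorems, to see that the probabilities are well defined.

The probability axioms are read directly as inequalities between real numbers.

The method has a long history. Sets closed under nested infinitary rules go back to Goldblatt [3]. Balbiani and van Ditmarsch [1] use them, with the operations of our Lemma 4.3(2), for a propositional epistemic logic. Our Theorem 5.1 is a form of the Rasiowa–Sikorski lemma, and the use of free variables as witnesses also comes from [7]. Passing witnesses to accessible states by the Barcan formula is due to Thomason [11].

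General model existence theorems for modal logics with infinitary rules were proved by Goldblatt [4] and Segerberg [8] in the propositional case, and by Tanaka [9, 10] in the first-order case. For probability, Kozen, Mardare and Panangaden [5] applied the Rasiowa–Sikorski lemma to propositional logics. We define the canonical measure by the same supremum as [6, 12]. Our contribution is to fit these ideas to $PCK^{fo}$ and to correct the statement of the theorem. No result of these papers is assumed.

Section 2 recalls the syntax and semantics. Section 3 presents the axioms and settles soundness. The completeness proof occupies Sections 4 and 5. Section 6 adds the consistency condition, and Section 7 concludes.

## 2. Syntax and semantics

### 2.1. Syntax

Fix a nonempty, at most countable set $\mathcal A$ of agents and a countable family $\mathcal G$ of nonempty subsets of $\mathcal A$. Throughout, $i\in\mathcal A$, $G\in\mathcal G$, and $q,r$ are rationals in $[0,1]$. There are countably infinitely many variables, and countably many relation and function symbols of each arity $m\ge 0$.

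Formulas are built from atomic formulas by $\neg$, $\wedge$, $\forall x$ and the modal operators $K_i$, $E_G$, $C_G$, $P_{i,\ge r}$, $E_G^r$, $C_G^r$. The other connectives are the usual abbreviations, $\top$ is a fixed tautology without variables, and $\bot=\neg\top$. A *theory* is a set of sentences. We write $\varphi[t/x]$ for the result of substituting the term $t$ for the free occurrences of $x$. We also put

$$P_{i,<r}\varphi=\neg P_{i,\ge r}\varphi,\qquad P_{i,\le r}\varphi=P_{i,\ge 1-r}\neg\varphi,\qquad K_i^r\varphi=K_iP_{i,\ge r}\varphi,$$

$$(F_G^r)^0\varphi=\top,\qquad (F_G^r)^{m+1}\varphi=E_G^r(\varphi\wedge(F_G^r)^m\varphi).$$

Five kinds of formulas express conjunctions of possibly infinitely many others.

**Definition 2.1 (Components).** The set $\Delta(\alpha)$ of *components* of $\alpha$ is defined in the following cases:

$$\begin{aligned}
\Delta(E_G\varphi)&=\{K_i\varphi\mid i\in G\}, & \Delta(C_G\varphi)&=\{(E_G)^m\varphi\mid m\ge1\},\\
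\Delta(E^r_G\varphi)&=\{K^r_i\varphi\mid i\in G\}, & \Delta(C^r_G\varphi)&=\{(F^r_G)^m\varphi\mid m\ge0\},
\end{aligned}$$

$$\Delta(P_{i,\ge r}\varphi)=\{P_{i,\ge r-1/m}\,\varphi\mid m\in\mathbb N,\ m\ge 1/r\}\qquad(r>0).$$

Formulas of the first four kinds are called *group formulas*.

**Definition 2.2 (Nested implication).** A *nested implication* is an expression

$$\Phi(\tau)=\theta_k\to X_k(\theta_{k-1}\to\cdots X_1(\theta_0\to\tau)\cdots),\qquad k\ge0,$$

where $\tau$ is a place for a formula, the $\theta_j$ are formulas, and each $X_j$ has the form $K_i$ or $P_{i,\ge1}$.

### 2.2. Semantics

**Definition 2.3 (Model).** A *model* $M=(S,D,I,\mathcal K,\mathcal P)$ consists of:

- nonempty sets $S$ of states and $D$ of individuals;
- for each state $s$, a first-order interpretation $I(s)$ over $D$, where the interpretation of function symbols does not depend on $s$;
- for each $i$ and $s$, a set $\mathcal K_i(s)\subseteq S$;
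- for each $i$ and $s$, a triple $\mathcal P(i,s)=(S_{i,s},\chi_{i,s},\mu_{i,s})$, where $\emptyset\ne S_{i,s}\subseteq S$, $\chi_{i,s}$ is an algebra of subsets of $S_{i,s}$, and $\mu_{i,s}$ is a finitely additive probability on $\chi_{i,s}$.

A *valuation* $v$ maps variables to $D$. We write $\|\varphi\|_v=\{s\mid (M,s,v)\models\varphi\}$ for the *truth set* of $\varphi$. Atomic formulas, $\neg$, $\wedge$ and $\forall$ are evaluated classically at each state. The remaining clauses are:

- $s\in\|K_i\varphi\|_v$ iff $\mathcal K_i(s)\subseteq\|\varphi\|_v$;
- $s\in\|P_{i,\ge r}\varphi\|_v$ iff $\|\varphi\|_v\cap S_{i,s}$ lies in $\chi_{i,s}$ and has $\mu_{i,s}$-measure at least $r$;
- $\|\alpha\|_v=\bigcap_{\delta\in\Delta(\alpha)}\|\delta\|_v$ for a group formula $\alpha$.

The last clause defines first $E_G$ and $E_G^r$, and then $C_G$ and $C_G^r$.

A model is *measurable* if $\|\varphi\|_v\cap S_{i,s}\in\chi_{i,s}$ for all $\varphi,v,i,s$. On measurable models these are the clauses of [12]. Our wording for $P_{i,\ge r}$ only lets us evaluate formulas before measurability has been checked. A theory is *satisfiable in* $M$ if all its sentences hold at one state of $M$.

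Terms are rigid, and each modal operator acts on truth sets in a way that does not depend on $v$. So the usual inductions of first-order logic give three facts:

- $\|\varphi\|_v$ depends only on the values of the free variables of $\varphi$;
- renaming bound variables does not change $\|\varphi\|_v$;
- substituting terms for free variables, without capture, has the same effect as assigning the values of those terms to the variables.

### 2.3. Axiomatization issues

The valid formulas of first-order common knowledge logic are not recursively enumerable [13], which is why infinitary rules are used. Such rules can safely be applied under $K_i$, since $K_i$ commutes with arbitrary intersections of truth sets. The operator $P_{i,\ge1}$ does not.

**Example 2.4.** Let $R$ be a $0$-ary relation symbol, let $\Psi(\tau)=\top\to P_{i,\ge1}(\top\to\tau)$, and put

$$T_0=\{\Psi(P_{i,\ge1-1/m}R)\mid m\ge1\}\cup\{\neg\Psi(P_{i,\ge1}R)\}.$$

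Take $S=\mathbb N$, with $R$ true only at $0$. Let every probability space have sample space $S$, with all subsets measurable. For $n\ge1$, let $\mu_{i,n}$ give mass $1-1/n$ to the state $0$ and mass $1/n$ to the state $1$. Let $\mu_{i,0}$ be the $\{0,1\}$-valued measure of a nonprincipal ultrafilter. Choose the remaining data arbitrarily.

The formula $P_{i,\ge1-1/m}R$ holds at every $n\ge m$, so its truth set has $\mu_{i,0}$-measure $1$. The formula $P_{i,\ge1}R$ fails at every $n\ge1$, so its truth set has $\mu_{i,0}$-measure $0$. Hence $T_0$ holds at the state $0$ of a measurable model.

The following condition excludes this behaviour.

**Definition 2.5 (Continuous model).** A measurable model is *continuous* if

$$\bigcap_{\delta\in\Delta(\alpha)}\|P_{i,\ge1}\Phi(\delta)\|_v\subseteq\|P_{i,\ge1}\Phi(\alpha)\|_v$$

for all $i$ and $v$, all nested implications $\Phi$, and all $\alpha$ as in Definition 2.1.

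## 3. The axiomatizations $Ax$ and $Ax^K$

The system $Ax$ has the following axioms and rules.

**I. First-order axioms and rules**

- Prop. All instances of propositional tautologies.
- FO1. $\forall x(\varphi\to\psi)\to(\varphi\to\forall x\psi)$, for $x$ not free in $\varphi$.
- FO2. $\forall x\varphi\to\varphi[t/x]$, for $t$ free for $x$ in $\varphi$.
- FO3. $\forall xK_i\varphi\to K_i\forall x\varphi$.
- MP. From $\varphi$ and $\varphi\to\psi$ infer $\psi$.
- FOR. From $\varphi$ infer $\forall x\varphi$.

**II. Knowledge**

- AK. $(K_i\varphi\wedge K_i(\varphi\to\psi))\to K_i\psi$.
- RK. From $\varphi$ infer $K_i\varphi$.

**III. Probability**

- P1. $P_{i,\ge0}\varphi$.
- P2. $P_{i,\le r}\varphi\to P_{i,<q}\varphi$, for $r<q$.
- P3. $P_{i,<r}\varphi\to P_{i,\le r}\varphi$.
- P4. $(P_{i,\ge r}\varphi\wedge P_{i,\ge q}\psi\wedge P_{i,\ge1}\neg(\varphi\wedge\psi))\to P_{i,\ge\min(1,r+q)}(\varphi\vee\psi)$.
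- P5. $(P_{i,\le r}\varphi\wedge P_{i,<q}\psi)\to P_{i,<r+q}(\varphi\vee\psi)$, for $r+q\le1$.
- RP. From $\varphi$ infer $P_{i,\ge1}\varphi$.

**IV. Components**

- A$\Delta$. $\alpha\to\delta$, for $\alpha$ a group formula and $\delta\in\Delta(\alpha)$.
- R$\Delta$. From $\{\Phi(\delta)\mid\delta\in\Delta(\alpha)\}$ infer $\Phi(\alpha)$, for $\Phi$ a nested implication and $\alpha$ as in Definition 2.1.

Here A$\Delta$ collects the axioms AE, AC, APE and APC of [12], and R$\Delta$ collects the rules RE, RC, RPE, RPC and RA. The subsystem $Ax^K$ allows in R$\Delta$ only those $\Phi$ in which every $X_j$ is a knowledge operator $K_i$.

*Remark.* In [12] the second conjunct of P5 is printed with $\varphi$ in place of $\psi$. The proofs there use the form above. The printed form contradicts RP and P2, as one sees by taking $\varphi=\bot$, $\psi=\top$, $r=0$ and $q=1$.

A *theorem* ($\vdash\varphi$) is the last formula of an at most countable well-ordered sequence in which each formula is an axiom or follows from earlier ones by a rule. For $T\vdash\varphi$, members of $T$ may also be used, but RK and RP may be applied only to theorems. Countably many derivations can be concatenated. Hence

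$$Cn(T)=\{\varphi\mid T\vdash\varphi\}$$

is the least set that contains $T$ and the theorems and is closed under MP, FOR and R$\Delta$. A theory $T$ is *consistent* if $\bot\notin Cn(T)$.

**Proposition 3.1.** *Some theory is satisfiable in a measurable model but inconsistent in $Ax$.*

*Proof.* Take $T_0$ from Example 2.4. One application of R$\Delta$ gives $T_0\vdash\Psi(P_{i,\ge1}R)$, and the negation of this formula belongs to $T_0$. ∎

The soundness proof in [12, Theorem 3.4] assumes that countably many sets of measure $1$ contain a common set of measure $1$. Finite additivity does not ensure this. The correct statement is the following.

**Theorem 3.2 (Soundness).** *A theory satisfiable in a measurable model is consistent in $Ax^K$. A theory satisfiable in a continuous model is consistent in $Ax$.*

*Proof.* Fix a model of the relevant kind. The axioms hold at every state under every valuation: P1–P5 by finite additivity, FO3 because the domain is constant, and the others by the clauses and facts of Section 2.2.

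For $\alpha$ as in Definition 2.1 we have $\bigcap_{\delta\in\Delta(\alpha)}\|\delta\|_v=\|\alpha\|_v$, by definition or by the Archimedean property of the reals. Induction on the construction of $\Phi$ gives

$$\bigcap_{\delta\in\Delta(\alpha)}\|\Phi(\delta)\|_v\subseteq\|\Phi(\alpha)\|_v.$$

Indeed, prefixing "$\theta\to$" or $K_i$ is monotone and commutes with intersections. The step for $P_{i,\ge1}$, needed only for $Ax$, is Definition 2.5.

So every rule preserves truth throughout the model, and the theorems hold everywhere. Suppose that $T$ holds at $s$. The formulas true at $s$ under all valuations include $T$ and the theorems, and are closed under MP, FOR and R$\Delta$. They therefore include $Cn(T)$, and they do not include $\bot$. ∎

## 4. Some theorems of $PCK^{fo}$

From now on, $\vdash$ refers to either one of $Ax$ and $Ax^K$. The argument is the same for both.

A *prefix* $\pi$ is a finite, possibly empty, string of symbols of the forms $K_i$ and $(\theta\to)$. It acts on formulas in the evident way. For example, if $\pi=K_i(\theta\to)K_j$, then $\pi\varphi=K_i(\theta\to K_j\varphi)$. The next lemma says that every prefix behaves like a knowledge operator.

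**Lemma 4.1.** *Let $\pi$ be a prefix.*

1. *If $\vdash\varphi$, then $\vdash\pi\varphi$.*
2. *$\vdash\pi(\varphi\to\psi)\to(\pi\varphi\to\pi\psi)$.*
3. *$\vdash\forall y\,\pi\varphi\to\pi\forall y\varphi$, if $y$ does not occur in $\pi$.*
4. *For every $\Phi$ allowed in R$\Delta$ there is an allowed $\Phi'$ such that $\vdash\pi\Phi(\tau)\leftrightarrow\Phi'(\tau)$ for all $\tau$.*

*Proof.* For $\pi=K_i$, items (1)–(3) are given by RK, AK and FO3. In (4) we take $\Phi'(\tau)=\top\to K_i\Phi(\tau)$.

For $\pi=(\theta\to)$, items (1) and (2) are propositional, and (3) is FO1. In (4) we replace the outermost antecedent $\theta_k$ of $\Phi$ by $\theta\wedge\theta_k$.

By (1) and (2), applying either symbol to both sides of a provable implication gives a provable implication. So all four items extend to arbitrary prefixes by induction on length. ∎

An *inference* is a pair $(\Sigma,\beta)$ consisting of a set of premises and a conclusion. The *basic* inferences are:

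- (a) $(\{\varphi\},\varphi)$, for each formula $\varphi$;
- (b) $(\{\varphi[t/x]\mid t\text{ is free for }x\text{ in }\varphi\},\ \forall x\varphi)$, for each formula $\forall x\varphi$;
- (c) the instances of R$\Delta$.

Let $\mathcal R$ consist of all $(\{\pi\sigma\mid\sigma\in\Sigma\},\pi\beta)$, where $\pi$ is a prefix and $(\Sigma,\beta)$ is basic. Each member is specified by finitely many expressions of a countable language, so $\mathcal R$ is countable.

**Definition 4.2.** A set $\Gamma$ of formulas is *closed* if it contains all theorems, is closed under MP, and contains $\beta$ whenever $(\Sigma,\beta)\in\mathcal R$ and $\Sigma\subseteq\Gamma$. A closed set is *saturated* if it omits $\bot$ and contains $\varphi$ or $\neg\varphi$ for each formula $\varphi$.

Unlike the saturated theories of [12], these sets contain open formulas. They need not be closed under FOR.

**Lemma 4.3.**

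1. *For every theory $T$, the set $Cn(T)$ is closed.*
2. *If $\Gamma$ is closed and $\pi$ is a prefix, then $\Gamma/\pi=\{\varphi\mid\pi\varphi\in\Gamma\}$ is closed.*

*Proof.* (1) Only closure under $\mathcal R$ needs checking. It is trivial for type (a). For type (c) it follows from Lemma 4.1(4) and R$\Delta$.

For type (b), suppose that $T\vdash\pi(\varphi[t/x])$ for all $t$ free for $x$ in $\varphi$. Take for $t$ a variable $y$ that occurs neither in $\pi$ nor in $\forall x\varphi$. By FOR and Lemma 4.1(3), $T\vdash\pi\forall y(\varphi[y/x])$. Now $\forall y(\varphi[y/x])\to\varphi$ is an instance of FO2, so FOR and FO1 give $\vdash\forall y(\varphi[y/x])\to\forall x\varphi$. By Lemma 4.1(1,2), $T\vdash\pi\forall x\varphi$.

(2) The set $\Gamma/\pi$ contains the theorems by Lemma 4.1(1), and is closed under MP by Lemma 4.1(2). It is closed under $\mathcal R$ because a concatenation of prefixes is a prefix. ∎

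## 5. Completeness

We first show that there are enough saturated sets. We then make them the states of a model, and check that truth coincides with membership.

### 5.1. Lindenbaum's theorem

**Theorem 5.1 (Lindenbaum's theorem).** *Let $\Gamma$ be closed. A formula belongs to $\Gamma$ if and only if it belongs to every saturated set $V\supseteq\Gamma$.*

*Proof.* For a closed set $\Lambda$, put $\Lambda+\theta=\{\varphi\mid\theta\to\varphi\in\Lambda\}$. This set is closed by Lemma 4.3(2). By propositional logic it includes $\Lambda\cup\{\theta\}$, and $\Lambda+\neg\sigma$ omits $\bot$ whenever $\sigma\notin\Lambda$.

Given $\psi\notin\Gamma$, we must find a saturated $V\supseteq\Gamma$ that omits $\psi$. Enumerate $\mathcal R$ as $(\Sigma_n,\beta_n)$, $n\in\mathbb N$, and define an increasing chain of closed sets omitting $\bot$. Start with $\Gamma_0=\Gamma+\neg\psi$. If $\beta_n\in\Gamma_n$, let $\Gamma_{n+1}=\Gamma_n$. Otherwise, since $\Gamma_n$ is closed, some $\sigma\in\Sigma_n$ lies outside $\Gamma_n$, and we let $\Gamma_{n+1}=\Gamma_n+\neg\sigma$.

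The union $V=\bigcup_n\Gamma_n$ includes $\Gamma\cup\{\neg\psi\}$, is closed under MP and omits $\bot$. So it never contains a formula together with its negation. In particular, $\psi\notin V$.

For each inference in $\mathcal R$, the set $V$ contains the conclusion or the negation of a premise. Hence $V$ is closed. For the inference $(\{\varphi\},\varphi)$, the same property says that $\varphi\in V$ or $\neg\varphi\in V$. Hence $V$ is saturated. ∎

### 5.2. Canonical model

Let $S$ be the set of all saturated sets, and put $[\varphi]=\{V\in S\mid\varphi\in V\}$. By propositional logic, $[\neg\varphi]=S\setminus[\varphi]$ and $[\varphi\wedge\psi]=[\varphi]\cap[\psi]$. Closure under R$\Delta$ with $\Phi(\tau)=\top\to\tau$ gives, for $V\in S$,

$$\Delta(\alpha)\subseteq V\ \Longrightarrow\ \alpha\in V.\tag{5.1}$$

Theorem 5.1, applied to $Cn(\emptyset)$, gives

$$[\varphi]=S\ \Longrightarrow\ \vdash\varphi.\tag{5.2}$$

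Put $\mathcal K_i(V)=\{W\in S\mid V/K_i\subseteq W\}$. Theorem 5.1, applied to the closed set $V/K_i$, gives

$$K_i\varphi\in V\iff\mathcal K_i(V)\subseteq[\varphi].\tag{5.3}$$

It remains to supply the probabilities. We allow a general sample space $U$ for the sake of Section 6.

**Lemma 5.2.** *Let $V\in S$ and $i\in\mathcal A$. Suppose that $U\subseteq S$ satisfies, for all $\varphi$,*

$$U\subseteq[\varphi]\ \Longrightarrow\ P_{i,\ge1}\varphi\in V.\tag{$*$}$$

*Then $U\neq\emptyset$, and the algebra of all sets $[\varphi]\cap U$ carries a finitely additive probability $\mu$ such that*

$$\mu([\varphi]\cap U)\ge r\iff P_{i,\ge r}\varphi\in V.$$

*Proof.* We omit the index $i$. Let $p(\varphi)=\sup\{r\mid P_{\ge r}\varphi\in V\}$; the set is nonempty by P1.

*Step 1: $P_{\ge r}\varphi\in V$ iff $p(\varphi)\ge r$.* The forward direction is immediate. For the converse, P3 and P2 give $\vdash P_{<q}\varphi\to P_{<q'}\varphi$ for $q<q'$. By contraposition, $P_{\ge q}\varphi\in V$ for all $q<p(\varphi)$. So if $p(\varphi)\ge r>0$, then $V$ contains all components of $P_{\ge r}\varphi$, and (5.1) applies. The case $r=0$ is P1.

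*Step 2: $p(\neg\varphi)=1-p(\varphi)$.* By Step 1, $P_{<q}\varphi\in V$ iff $p(\varphi)<q$, and $P_{\le r}\varphi\in V$ iff $1-p(\neg\varphi)\le r$. Thus rationals with $1-p(\neg\varphi)<r<q<p(\varphi)$ would violate P2. A rational with $p(\varphi)<r<1-p(\neg\varphi)$ would violate P3.

*Step 3: $p(\varphi\vee\psi)\le p(\varphi)+p(\psi)$.* Otherwise there are $r>p(\varphi)$ and $q>p(\psi)$ with $r+q<p(\varphi\vee\psi)$, which violates P5.

*Step 4: the measure.* If $[\varphi]\cap U\subseteq[\psi]$, then $(*)$ and Steps 2 and 3 give

$$1=p(\neg\varphi\vee\psi)\le1-p(\varphi)+p(\psi),$$

so $p(\varphi)\le p(\psi)$. Therefore $\mu([\varphi]\cap U)=p(\varphi)$ is well defined. We have $\mu(U)=p(\top)=1$ and $\mu(\emptyset)=p(\neg\top)=0$, so $U\ne\emptyset$.

Suppose that $[\varphi]\cap U$ and $[\psi]\cap U$ are disjoint. Then $p(\varphi)\le p(\neg\psi)=1-p(\psi)$, and $P_{\ge1}\neg(\varphi\wedge\psi)\in V$ by $(*)$. So P4 gives $p(\varphi\vee\psi)\ge r+q$ for all $r\le p(\varphi)$ and $q\le p(\psi)$. Together with Step 3, this proves additivity. ∎

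The set $U=S$ satisfies $(*)$, by (5.2) and RP. Moreover, $S\ne\emptyset$ as soon as some theory is consistent, by Lemma 4.3(1) and Theorem 5.1. This is the only case we need.

**Definition 5.3 (Canonical model).** The model $M^*$ has the states $S$ and the sets $\mathcal K_i(V)$ defined above, together with the following data:

- $D$ is the set of all terms, open or closed;
- a function symbol $f$ sends $(t_1,\dots,t_m)$ to the term $f(t_1,\dots,t_m)$;
- a relation symbol $R$ holds of $(t_1,\dots,t_m)$ at $V$ iff $R(t_1,\dots,t_m)\in V$;
- $\mathcal P(i,V)$ is the space given by Lemma 5.2 for $U=S$.

Let $\iota$ be the valuation $x\mapsto x$. Under $\iota$, every term denotes itself. We write $\|\varphi\|$ for $\|\varphi\|_\iota$.

**Lemma 5.4 (Truth lemma).** *In $M^*$, $\|\varphi\|=[\varphi]$ for every formula $\varphi$.*

*Proof.* Call $\varphi$ *good* if $\|\varphi\|=[\varphi]$. Atomic formulas and $\top$ are good. Goodness is preserved by $\neg$ and $\wedge$. It is preserved by $K_i$ because of (5.3), and by $P_{i,\ge r}$ because of Lemma 5.2.

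For a group formula $\alpha$, the axiom A$\Delta$ and (5.1) give $[\alpha]=\bigcap_{\delta\in\Delta(\alpha)}[\delta]$. So $\alpha$ is good if its components are. It follows first that $E_G$ and $E_G^r$ preserve goodness, and then that $C_G$ and $C_G^r$ do.

Now use induction on the number of connectives, quantifiers and modal operators. Only the case $\forall x\varphi$ remains.

Suppose that $V\in\|\forall x\varphi\|$. Then $V\in\|\varphi[t/x]\|$, and so $\varphi[t/x]\in V$, for every $t$ free for $x$ in $\varphi$. Closure under the inferences (b) gives $\forall x\varphi\in V$.

Conversely, let $\forall x\varphi\in V$ and $t\in D$. Rename the bound variables of $\varphi$ to obtain a formula $\varphi'$ in which $t$ is free for $x$. By the induction hypothesis,

$$[\varphi]=\|\varphi\|=\|\varphi'\|=[\varphi'],$$

so $\vdash\varphi\to\varphi'$ by (5.2). Then FO2, FOR and FO1 give $\vdash\forall x\varphi\to\forall x\varphi'$, and FO2 gives $\varphi'[t/x]\in V$. By the induction hypothesis again, $V\in\|\varphi'[t/x]\|=\|\varphi\|_{\iota[t/x]}$, where $\iota[t/x]$ is $\iota$ modified to send $x$ to $t$. Since $t$ was arbitrary, $V\in\|\forall x\varphi\|$. ∎

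**Corollary 5.5.** *The model $M^*$ is measurable.*

*Proof.* Let $\varphi$ and $v$ be given. Form $\varphi^v$ by simultaneously substituting the term $v(x)$ for each free variable $x$, after renaming bound variables to avoid capture. Then $\|\varphi\|_v=\|\varphi^v\|=[\varphi^v]$. The trace of this set on each sample space is measurable by construction. ∎

### 5.3. Completeness theorem

**Theorem 5.6 (Strong completeness theorem).** *Let $T$ be a theory.*

1. *If $T$ is consistent in $Ax$, or merely in $Ax^K$, then $T$ is satisfiable in a measurable model.*
2. *$T$ is consistent in $Ax^K$ if and only if it is satisfiable in a measurable model.*
3. *$T$ is consistent in $Ax$ if and only if it is satisfiable in a continuous model.*

*Proof.* (1) The set $Cn(T)$ is closed and omits $\bot$. By Theorem 5.1 it is included in a saturated set $V$. By Lemma 5.4, $T$ holds at the state $V$ of $M^*$, and $M^*$ is measurable by Corollary 5.5.

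(2) Combine (1) with Theorem 3.2.

(3) By Theorem 3.2 and the proof of (1), it suffices to show that the canonical model of $Ax$ is continuous. Replacing $\alpha$ by $\alpha^v$ and each antecedent $\theta_j$ of $\Phi$ by $\theta_j^v$, we may assume that $v=\iota$ in Definition 2.5. By Lemma 5.4, the required inclusion then says that every state is closed under R$\Delta$ for the nested implication $\top\to P_{i,\ge1}\Phi(\tau)$. This holds because states are closed sets. ∎

## 6. Adding the consistency condition

A model satisfies the *consistency condition* of [2] if $S_{i,s}\subseteq\mathcal K_i(s)$ for all $i$ and $s$. Following [12, Section 6], replace the rule RP by the axiom

- CON. $K_i\varphi\to P_{i,\ge1}\varphi$.

**Theorem 6.1.** *After this replacement in $Ax$ or in $Ax^K$, every consistent theory is satisfiable in a measurable model that satisfies the consistency condition. In the case of $Ax^K$, the converse also holds.*

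*Proof.* The construction of $M^*$ and the Truth lemma used RP only to verify $(*)$ for $U=S$. Take $U=\mathcal K_i(V)$ in the definition of $\mathcal P(i,V)$ instead. It satisfies $(*)$ by (5.3) and CON, and the rest of the proof of Theorem 5.6(1) is unchanged. For the converse, CON holds in every measurable model with the consistency condition, so the proof of Theorem 3.2 applies. ∎

## 7. Conclusion

We have derived strong completeness of $PCK^{fo}$ from one extension theorem for closed sets. The same theorem supplies the state satisfying a given theory and the accessible states, so the language never has to be enlarged.

The proof also shows that infinitary rules are needed only under knowledge operators. Applying them under $P_{i,\ge1}$ is unnecessary for the construction of a measurable model, and is unsound for derivations from theories when probabilities are finitely additive. The smaller system $Ax^K$ is sound and strongly complete for the semantics of [12].

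## References

[1] P. Balbiani and H. van Ditmarsch. A simple proof of the completeness of APAL. arXiv:1409.2612, 2014.

[2] R. Fagin and J. Y. Halpern. Reasoning about knowledge and probability. *J. ACM* 41 (1994), 340–367.

[3] R. Goldblatt. *Axiomatising the Logic of Computer Programming*. Lecture Notes in Computer Science 130, Springer, 1982.

[4] R. Goldblatt. *Mathematics of Modality*. CSLI Publications, 1993.

[5] D. Kozen, R. Mardare and P. Panangaden. Strong completeness for Markovian logics. In *Mathematical Foundations of Computer Science 2013*, Springer, 2013.

[6] Z. Ognjanović and M. Rašković. Some first-order probability logics. *Theoret. Comput. Sci.* 247 (2000), 191–212.

[7] H. Rasiowa and R. Sikorski. A proof of the completeness theorem of Gödel. *Fund. Math.* 37 (1950), 193–200.

[8] K. Segerberg. A model existence theorem in infinitary propositional modal logic. *J. Philos. Logic* 23 (1994), 337–367.

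[9] Y. Tanaka. Model existence in non-compact modal logic. *Studia Logica* 67 (2001), 61–73.

[10] Y. Tanaka. Neighborhood and algebraic models for predicate modal logics with ω-rules. arXiv:2511.10966, 2025.

[11] R. H. Thomason. Some completeness results for modal predicate calculi. In K. Lambert (ed.), *Philosophical Problems in Logic*, Reidel, 1970.

[12] S. Tomović, Z. Ognjanović and D. Doder. A first-order logic for reasoning about knowledge and probability. arXiv:1901.06886, 2019. Journal version: *ACM Trans. Comput. Logic* 21(2) (2020), Article 16. Our numbering and comments refer to the arXiv version only.

[13] F. Wolter. First order common knowledge logics. *Studia Logica* 65 (2000), 249–271.
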